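# The complexity of min-ordering and ordered median scalarizations for multi-objective robust combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Schöbel and Thom (2019) proved that the min-ordering scalarization of multi-objective combinatorial problems can be NP-hard under discretely bounded uncertainty. They left the case of continuously bounded uncertainty open, and we settle it. With $n$ elements and $k$ objectives, the problem reduces to at most $(n+1)^k+k-1$ deterministic problems. For every fixed $k\ge2$ and a suitable budget, every deterministic algorithm that accesses the feasible set only through such problems needs $(1-o(1))n^k$ of them. If $k$ is part of the input, the problem is strongly NP-hard and W[2]-hard in $k$ for shortest paths, spanning trees and assignments, already for budget one.

We then classify, for every fixed positive integer budget, all fixed continuous piecewise linear scalarizing functions whose gradients are rational, nonnegative and sum to one. These include the ordered medians. Polynomially many deterministic problems suffice exactly for the concave functions under continuously bounded uncertainty, and exactly for the affine functions under discretely bounded uncertainty. The optimal exponent is the rank of the gradients. All other cases are NP-hard for the three problems above.

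*Keywords:* Multiple objective programming; Robust optimization; Combinatorial optimization; Scalarization; Computational complexity

## 1. Introduction

A planner who selects a route or a network often has to balance several criteria whose values are only estimated. Multi-objective robust optimization deals with both issues together. One of its central concepts is *set-based min–max robust efficiency* (Ehrgott, Ide, & Schöbel, 2014), which compares solutions through their sets of possible outcomes. Such solutions are usually computed by minimizing the worst case of a scalarizing function (Bokrantz & Fredriksson, 2017).

Schmidt, Schöbel, and Thom (2019) proposed the *min-ordering method*, which scalarizes by the smallest weighted objective, and showed that its optimal solutions are set-based robust weakly efficient. For combinatorial problems they studied *bounded uncertainty*, where all $k$ objectives share one budget $\Gamma$ of deviations. The budget is spent in whole units in the set $\mathcal U^d$ and in arbitrary fractions in the set $\mathcal U^c$. Their Theorem 29 states that min-ordering with $\mathcal U^d$, $k=2$ and $\Gamma=1$ is NP-hard for shortest paths and spanning trees. They left the complexity for $\mathcal U^c$ open and proposed ordered median functions for further study. We are not aware of a later answer to either question.

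Several related results are known. With one objective, bounded uncertainty reduces to $n+1$ deterministic problems (Bertsimas & Sim, 2003). Polynomial reductions also exist for a fixed number of knapsack constraints (Poss, 2018) or of local budgets (Goerigk & Lendl, 2021). The latter paper also proves hardness when the number of budgets is unbounded. Ordered averages of deterministic objectives are studied by Kasperski and Zieliński (2015).

The closest technique comes from min–max–min robustness, where $k$ solutions are prepared for a single objective. Chassein, Goerigk, Kurtz, and Poss (2019) enumerate dual variables for this problem. Tan and Gao (2026) reduce the enumeration to the $O(n^k)$ vertices of a hyperplane arrangement, and our upper bound uses the same idea. Their subproblems still couple $k$ solutions, whereas ours are ordinary deterministic problems. Their lower bound concerns fixed lists of dual candidates, whereas ours apply to adaptive algorithms and to running times.

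In this paper we determine the complexity of min-ordering with $\mathcal U^c$. We also extend Theorem 29 of Schmidt et al. (2019) to a classification of all *admissible* scalarizing functions $s$ (Definition 2). For fixed $s$ and fixed $\Gamma\ge1$, the table shows how many deterministic problems have to be solved. NP-hardness refers to shortest paths, spanning trees and assignments.

| $s$ | $\mathcal U^c$ | $\mathcal U^d$ |
|---|---|---|
| affine (weighted sum) | $\Theta(n)$ | $\Theta(n)$ |
| concave of rank $m\ge2$ (min-ordering: $m=k$) | $\Theta(n^m)$ | $2^{\Omega(n)}$, NP-hard |
| not concave (e.g., max-ordering) | $2^{\Omega(n)}$, NP-hard | $2^{\Omega(n)}$, NP-hard |

The upper bound in the first row is essentially that of Bertsimas and Sim (2003). NP-hardness was known for max-ordering, for the case in Theorem 29, and for particular ordered averages. We further show that, under the Strong Exponential Time Hypothesis, the entry $\Theta(n^m)$ cannot be beaten by a running time $O(n^{m-\varepsilon})$ for any of the three graph problems.

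Section 2 contains definitions and tools. Section 3 presents the algorithm, and Section 4 the lower bounds and the classification.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\Delta_k=\{\tau\in\mathbb R^k:\tau\ge0,\ \mathbf 1\cdot\tau=1\}$. All data are rational.

### 2.1. Combinatorial problems with bounded uncertainty

Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$ and $z_i(x,c)=\sum_{j\in[n]}c_{ij}x_j$ for $i\in[k]$. A *deterministic problem* is a problem $\min_{x\in\mathcal X}w\cdot x$ with $w\in\mathbb Q^n$.

**Definition 1** (Schmidt et al., 2019). Given nominal costs $\hat c\in\mathbb Q^{k\times n}$, deviations $\delta\in\mathbb Q^{k\times n}$ with $\delta\ge0$, and an integer $\Gamma\ge0$, let
$$\mathcal U^c=\Big\{(\hat c_{ij}+\beta_{ij}\delta_{ij})_{i,j}:\ \beta\in[0,1]^{k\times n},\ \sum_{i,j}\beta_{ij}\le\Gamma\Big\}.$$
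The set $\mathcal U^d$ is defined in the same way with $\beta\in\{0,1\}^{k\times n}$.

A solution $x$ is *setMR efficient* for $\mathcal U$ if no $x'\in\mathcal X$ has the following property: for each $c\in\mathcal U$ there is $c'\in\mathcal U$ with $z(x',c)\le z(x,c')$ componentwise and $z(x',c)\ne z(x,c')$.

### 2.2. Scalarizing functions

For $s:\mathbb R^k\to\mathbb R$, a reference point $r$ and weights $\lambda>0$, we consider
$$(\text{P-}s)\qquad\min_{x\in\mathcal X}\alpha(x),\qquad \alpha(x)=\max_{c\in\mathcal U}\ s\Big(\big(\lambda_i(z_i(x,c)-r_i)\big)_{i\in[k]}\Big).$$
The choice $s(y)=\min_i y_i$ gives the min-ordering problem (P-min). Multiplying $r_i$ and row $i$ of $\hat c$ and $\delta$ by $\lambda_i$, we assume $\lambda=\mathbf 1$ throughout.

**Definition 2.** A continuous function $s$ is *admissible* if there are finitely many rational affine functions $y\mapsto g\cdot y+\gamma$ with $g\in\Delta_k$ such that, at every point, $s$ equals one of them. Those that coincide with $s$ on a nonempty open set are the *pieces* of $s$. The *rank* of $s$ is the dimension of the linear span of the gradients of its pieces.

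**Example 3.** For rational $\omega\in\Delta_k$, the *ordered median* $s(y)=\sum_l\omega_ly_{(l)}$, where $y_{(1)}\le\dots\le y_{(k)}$, is admissible.

- If $\omega_1\ge\dots\ge\omega_k$, then $s$ is the minimum of $g\cdot y$ over all permutations $g$ of $\omega$, so it is concave.
- If $\omega_l<\omega_{l+1}$ for some $l$, then $s$ has a convex kink at $y_{(l)}=y_{(l+1)}$, so it is not concave.
- If $\omega$ is not constant, then $s$ has rank $k$. Indeed, the permutations of $\omega$ span $\omega$ and all vectors $e_i-e_{i'}$.

A positively homogeneous function $s_0$ is a *local model* of $s$ if there is a rational point $y^0$ with $s(y^0+y)=s(y^0)+s_0(y)$ for all $y$ near $0$.

**Lemma 4.** *Let $s$ be admissible of rank $m$.*

1. *$s$ is nondecreasing, and $s(y+t\mathbf 1)=s(y)+t$.*
2. *If $s$ is concave, it is the minimum of its pieces. It then has a local model $\min_{\tau\in T}\tau\cdot y$, where $T\subseteq\Delta_k$ is a rational polytope whose linear span has dimension $m$.*
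3. *If $s$ is not concave, it has a local model $\max\{g\cdot y,g'\cdot y\}$. If $s$ is concave but not affine, it has a local model $\min\{g\cdot y,g'\cdot y\}$. In both cases $g,g'\in\Delta_k$ are rational and distinct.*

**Proof.** Consider the hyperplanes on which two distinct affine functions from Definition 2 agree. On each open cell of this arrangement, $s$ equals a single piece, by continuity. For a fixed direction, almost every line meets the hyperplanes in finitely many points. Statement 1 holds along such lines because all gradients lie in $\Delta_k$, and hence everywhere by continuity.

If $s$ is concave, every piece majorizes $s$, so $s$ is the minimum of its pieces $g^h\cdot y+\gamma_h$. The constraint matrix of the polyhedron $\{(y,t):t\le g^h\cdot y+\gamma_h\ \forall h\}$ has rank $m$, since $\mathbf 1\cdot g^h=1$. The constraints that are tight on a minimal face have the same rank. Choose a rational point $(y^0,s(y^0))$ on that face, and let $T$ be the convex hull of the tight gradients. This proves Statement 2.

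Near a point that lies on exactly one hyperplane, $s$ is affine, the maximum of two pieces, or the minimum of two pieces. The type is constant on each $(k-1)$-dimensional cell, and each such cell contains rational points. Almost every segment meets the arrangement only in finitely many points of this kind. If no maximum occurs, $s$ is therefore concave on almost every segment, and so it is concave. If no minimum occurs either, $s$ is affine. Since a concave function has no kink of maximum type, Statement 3 follows. ∎

### 2.3. Tools for lower bounds

In the *representatives selection problem*, the elements are partitioned into groups, and a solution contains exactly one element of each group. We call this problem and the shortest path, minimum spanning tree and assignment problems the *basic problems*. For graphs, $n$ is the number of edges, and parallel edges are allowed.

Representatives selection is a special case of the other three problems with $O(n)$ edges. For paths and trees, use a chain of bundles of parallel edges, one bundle for each group. For assignments, represent a group by two nodes joined by disjoint paths of length three, one path for each element. The first edge of a path carries the data of its element, and the other two have zero cost. The perfect matchings of this bipartite graph correspond to the elements of the group.

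**Lemma 5.** *Let $s$ be a fixed admissible function with local model $s_0$. Consider a representatives selection instance for $s_0$ with $r=0$ and objective $\alpha_0$. Its costs can be changed so that they become nonnegative and the objective for $s$ is $\alpha=C+\varepsilon\alpha_0$, with constants $C$ and $\varepsilon>0$. This takes $O(n)$ arithmetic operations, and numbers with $O(\log n)$ bits keep this size.*

**Proof.** Multiply $\hat c$ and $\delta$ by a number $\varepsilon>0$ so small that all outcomes lie in the neighborhood where the local model is valid. The inverse of $n\lceil 1+\max_{i,j}(|\hat c_{ij}|+\delta_{ij})\rceil$, times a constant, suffices. Add $y^0$ to the nominal cost vector of every element of the first group. The objective is now $s(y^0)+\varepsilon\alpha_0$. Finally, add a sufficiently large multiple of $\mathbf 1$ to every nominal cost vector. All solutions have the same cardinality, so by Lemma 4 this adds a constant to the objective. ∎

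An *oracle algorithm* is a deterministic algorithm that knows all data except $\mathcal X$. In one *call* it chooses a vector $w$, possibly depending on earlier answers, and receives some minimizer of $w\cdot x$ over $\mathcal X$. It must return an optimal solution of (P-$s$).

The next lemma is a standard adversary argument. See Lee, Onn, and Weismantel (2009) for arguments of this type, and Kaibel and Weltge (2015) for the related notion of a hiding set.

**Lemma 6.** *Let $\mathcal X_0,H\subseteq\{0,1\}^n$ be nonempty, with $\alpha(x)<\alpha(\tilde x)$ for all $x\in H$ and $\tilde x\in\mathcal X_0$. Suppose that for any distinct $x,x'\in H$ there are $\tilde x,\tilde x'\in\mathcal X_0$ with $x+x'=\tilde x+\tilde x'$. Then every oracle algorithm needs at least $|H|$ calls in the worst case.*

**Proof.** Say that $w$ *exposes* $x\in H$ if $w\cdot x<\min_{\tilde x\in\mathcal X_0}w\cdot\tilde x$. By the assumption on sums, no $w$ exposes two elements of $H$. If the algorithm makes fewer than $|H|$ calls on $\mathcal X_0$, some $x\in H$ is never exposed. The same answers are then valid for $\mathcal X_0\cup\{x\}$. On that set the algorithm returns the same element of $\mathcal X_0$, which is not optimal. ∎

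## 3. Concave scalarizations with continuously bounded uncertainty

In this section $\mathcal U=\mathcal U^c$, and $s(y)=\min_{h\in[K]}(g^h\cdot y+\gamma_h)$ is admissible with $K$ pieces and rank $m$.

### 3.1. Reduction to deterministic problems

For $\mu\in\Delta_K$ and $\pi\ge0$, put $\tau=\tau(\mu)=\sum_h\mu_hg^h$ and
$$w_j(\tau,\pi)=\sum_{i\in[k]}\big(\tau_i\hat c_{ij}+(\tau_i\delta_{ij}-\pi)^+\big),$$
$$\Phi(x,\mu,\pi)=\gamma\cdot\mu-\tau\cdot r+\Gamma\pi+\sum_{j\in[n]}w_j(\tau,\pi)x_j .$$
For min-ordering, the following lemma is a form of the dual problem in Section 4.2.2 of Schmidt et al. (2019).

**Lemma 7.** *For every $x\in\{0,1\}^n$ we have $\alpha(x)=\min\{\Phi(x,\mu,\pi):\mu\in\Delta_K,\ \pi\ge0\}$.*

**Proof.** We have $s(y)=\min_{\mu\in\Delta_K}(\tau(\mu)\cdot y+\gamma\cdot\mu)$. By the minimax theorem, the maximum over $\beta$ and the minimum over $\mu$ can be exchanged. For fixed $\mu$, linear programming duality gives
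$$\max_\beta\sum_{i,j}\beta_{ij}\tau_i\delta_{ij}x_j=\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{i,j}(\tau_i\delta_{ij}x_j-\pi)^+\Big).$$
Since $x_j\in\{0,1\}$ and $\pi\ge0$, the last summand equals $x_j(\tau_i\delta_{ij}-\pi)^+$. ∎

**Theorem 8.** *With $\mathcal U^c$ and concave admissible $s$ of rank $m$, (P-$s$) reduces to $O(n^m)$ deterministic problems. The constant depends only on $k$ and $K$. For (P-min), at most $(n+1)^k+k-1$ problems suffice. Their costs are nonnegative if $\hat c$ is. In particular, for fixed $k$, (P-min) is polynomially solvable whenever the deterministic problem is.*

**Proof.** The hyperplanes $\tau_i(\mu)\delta_{ij}=\pi$ divide $\Delta_K\times[0,\infty)$ into pointed polyhedra. On each of them, $\Phi(x,\cdot,\cdot)$ is affine and bounded below. Its minimum is therefore attained in the set $V$ of their vertices, which does not depend on $x$. Hence
$$\min_{x\in\mathcal X}\alpha(x)=\min_{(\mu,\pi)\in V}\ \min_{x\in\mathcal X}\Phi(x,\mu,\pi).$$
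Each inner problem is a deterministic problem with costs $w_j(\tau,\pi)$. If $(x^*,\mu^*,\pi^*)$ attains the right-hand side, then $\alpha(x^*)\le\Phi(x^*,\mu^*,\pi^*)$, so $x^*$ is optimal.

A vertex is determined by $K+1$ linearly independent equations. One of them can be taken to be $\sum_h\mu_h=1$. The others have the form $\mu_h=0$, $\pi=0$ or $\tau_i(\mu)\delta_{ij}=\pi$. The linear forms $\tau_i(\mu)\delta_{ij}-\pi$ and $\sum_h\mu_h=\sum_i\tau_i(\mu)$ all lie in the span of $\tau_1(\mu),\dots,\tau_k(\mu)$ and $\pi$, which has dimension $m+1$. So at most $m$ equations are of the third form. Thus
$$|V|\le2^{K+1}\sum_{l\le m}\binom{kn}{l},$$
and $V$ can be listed by solving this many linear systems.

For (P-min) we have $\tau=\mu$. At a vertex with $\pi=0$, every tight homogeneous equation is a combination of $\pi=0$ and tight equations $\tau_i=0$. So $\tau$ is one of the $k$ unit vectors.

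At a vertex with $\pi>0$, every tight homogeneous equation reads $\tau_i=0$ or $\tau_i=\pi/\delta_{ij}$ with $\delta_{ij}>0$. Two tight equations with the same $i$ coincide. As $k$ independent ones are needed, there is one for every $i$. Therefore
$$(\tau,\pi)=\frac{(u,1)}{\mathbf 1\cdot u},\qquad u\ne0,\quad u_i\in\{0\}\cup\{1/\delta_{ij}:\delta_{ij}>0\}.\tag{1}$$
There are at most $(n+1)^k-1$ such points. ∎

**Example 9.** Example 22 of Schmidt et al. (2019) has $\Gamma=1$, $r=0$, the solutions $x^1=(1,1,0)$ and $x^2=(0,0,1)$, and
$$\hat c=\begin{pmatrix}0&1&2\\1&0&2\end{pmatrix},\qquad\delta=\begin{pmatrix}3&0&0\\0&3&0\end{pmatrix}.$$
The vertices are $(e_i,0)$ and $(e_i,3)$ for $i=1,2$, and $((\frac12,\frac12),\frac32)$. At these three types, $\Phi$ takes the values $4,4,\frac52$ for $x^1$ and $2,5,\frac72$ for $x^2$. So $\alpha(x^1)=\frac52$ and $\alpha(x^2)=2$.

**Remark 10.** For representatives selection and fixed $k\ge2$, (P-min) can be solved with $O(n^k\log^2n)$ arithmetic operations. At a point (1),
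$$\Phi=\frac{\Gamma-u\cdot r+\sum_jw_j(u,1)x_j}{\mathbf 1\cdot u}.$$
Fix $u_1,\dots,u_{k-1}$. Each $w_j(u,1)$ is then a function of $u_k$ with at most two linear pieces. The lower envelopes of all groups can be computed in total time $O(n\log n)$ (Hershberger, 1989). After sorting their breakpoints, one sweep evaluates their sum at all candidates for $u_k$. This takes $O(n\log^2n)$ operations for each of the $O(n^{k-1})$ choices.

### 3.2. Finding setMR efficient solutions

Theorem 13 of Schmidt et al. (2019) guarantees only weak efficiency unless the optimum is unique. Theorem 8 allows us to break ties at the same asymptotic cost. The second half of the proof is the argument of Bokrantz and Fredriksson (2017) for strongly increasing functions.

**Corollary 11.** *For $\mathcal U^c$ and fixed $k$, an optimal solution of (P-min) that is setMR efficient can be found by solving $O(n^k)$ deterministic problems.*

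**Proof.** Scale $\hat c,\delta,r$ to integers of absolute value at most $W\ge1$. By (1), every value $\alpha(x)$ is a fraction with denominator at most $kW^k$. So distinct values differ by at least $(kW^k)^{-2}$.

Apply Theorem 8 to $s_\varepsilon(y)=(1-\varepsilon)\min_iy_i+\frac\varepsilon k\sum_iy_i$, which is concave and has $k$ pieces. Its objective satisfies
$$\alpha\le\alpha_\varepsilon\le\alpha+2\varepsilon(2n+1)W.$$
Choose $\varepsilon>0$ with $2\varepsilon(2n+1)W<(kW^k)^{-2}$. Then a minimizer $x$ of $\alpha_\varepsilon$ also minimizes $\alpha$.

Suppose that $x'$ shows that $x$ is not setMR efficient. Let $c$ attain $\alpha_\varepsilon(x')$, and let $c'$ be as in the definition of setMR efficiency. Since $s_\varepsilon$ is strictly increasing in every coordinate, $\alpha_\varepsilon(x')<s_\varepsilon(z(x,c')-r)\le\alpha_\varepsilon(x)$, a contradiction. ∎

## 4. Lower bounds and classification

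All instances in this section have $\lambda=\mathbf 1$ and $r=0$.

### 4.1. Concave functions with continuously bounded uncertainty

We use the dual variables of Lemma 7 to store an assignment of values to $m$ variables. Every selected element then tests one of these values.

**Definition 12.** A *covering system* is a list of nonempty sets $G_1,\dots,G_L\subseteq[m]\times[N]$ that includes $\{i\}\times[N]$ for every $i\in[m]$. We regard the $G_\ell$ as disjoint groups of a representatives selection problem. A solution is *consistent* if it does not select pairs $(i,v)$ and $(i,v')$ with $v\ne v'$.

A consistent solution exists if and only if there are $v_1,\dots,v_m$ such that every $G_\ell$ contains some pair $(i,v_i)$.

**Lemma 13.** *Let $s_0(y)=\min_{\tau\in T}\tau\cdot y$, where $T\subseteq\Delta_k$ is a fixed rational polytope whose linear span has dimension $m$. For a covering system with $L>\Gamma\ge1$, there are explicit costs with $O(\log n)$ bits such that, under $\mathcal U^c$, we have $\alpha_0(x)=0$ for consistent $x$ and $\alpha_0(x)>0$ for all other solutions.*

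**Proof.** Renumber the objectives so that the projection onto the first $m$ coordinates is injective on the span of $T$. The image $C$ of the cone generated by $T$ is a full-dimensional convex cone in the nonnegative orthant of $\mathbb R^m$. Fix a rational interior point $u^*>0$ of $C$. Fix an integer $Q$ such that $C$ contains every $u$ with $\frac{Q}{Q+1}u^*\le u\le u^*$. The numbers $d_i(v)=(QN+v)/u_i^*$ then satisfy
$$\big(1/d_1(v_1),\dots,1/d_m(v_m)\big)\in C\qquad\text{for all }(v_1,\dots,v_m)\in[N]^m.\tag{2}$$
For $T=\Delta_k$ we may simply take $d_i(v)=v$.

Let $\theta=\Gamma/L\in(0,1)$. An element $(i,v)$ gets deviation $d_i(v)$ and nominal cost $-\theta d_i(v)$ in objective $i$. All its other data are zero. Every solution has $L$ elements, and $\Gamma\pi=L\theta\pi$. So Lemma 7 gives
$$\alpha_0(x)=\min_{\tau\in T,\ \pi\ge0}\ \sum_{(i,v)\text{ selected}}\psi\big(\tau_id_i(v)-\pi\big),\qquad\psi(t)=t^+-\theta t .$$
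We have $\psi(0)=0$ and $\psi(t)>0$ for $t\ne0$. Hence $\alpha_0(x)\ge0$, with equality if and only if there are $\tau\in T$ and $\pi\ge0$ such that
$$\tau_id_i(v)=\pi\qquad\text{for all selected }(i,v).\tag{3}$$

Suppose that (3) holds. Every $i\in[m]$ occurs in a selected pair. If $\pi=0$, then $\tau_1=\dots=\tau_m=0$, so $\tau=0$ by injectivity, which is impossible. Thus $\pi>0$. Since each $d_i$ is injective, (3) shows that $x$ is consistent.

Conversely, let $x$ be consistent with values $v_1,\dots,v_m$. By (2), the cone generated by $T$ contains a vector $\hat u$ with $\hat u_i=1/d_i(v_i)$ for $i\in[m]$. Then $\pi=1/(\mathbf 1\cdot\hat u)$ and $\tau=\pi\hat u\in T$ satisfy (3). ∎

The *Strong Exponential Time Hypothesis* (SETH; Impagliazzo & Paturi, 2001) asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$. Splitting the variables into blocks, as done below, is a standard device (Pătraşcu & Williams, 2010).

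**Theorem 14.** *Fix a concave admissible function $s$ of rank $m$ and a budget $\Gamma\ge1$, and let $\mathcal U=\mathcal U^c$.*

1. *Every oracle algorithm for (P-$s$) needs $\Omega(n^m)$ calls.*
2. *Let $m\ge2$ and $\varepsilon>0$. Under SETH, there is no basic problem for which (P-$s$) can be solved in time $O(n^{m-\varepsilon})$. This holds even for nonnegative costs with $O(\log n)$ bits.*

**Proof.** By Lemmas 4, 5 and 13, every covering system with $L>\Gamma$ yields an instance for $s$ in which the consistent solutions have the same value and all other solutions have larger values.

For Statement 1, take $\Gamma+1$ copies of $\{i\}\times[N]$ for each $i$, so that $n=m(\Gamma+1)N$. Let $H$ consist of the $N^m$ consistent solutions, and let $\mathcal X_0$ consist of the others. Two distinct members of $H$ differ in the value of some $i$. Exchanging their elements in one copy of $\{i\}\times[N]$ produces two inconsistent solutions with the same sum. Lemma 6 now applies. Other values of $n$ are reached by adding unused elements.

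For Statement 2, we may assume $\varepsilon<1$. Consider a $q$-SAT formula with $\nu$ variables and, after removing duplicates, $O(\nu^q)$ nonempty clauses. Split the variables into $m$ blocks of size $\lceil\nu/m\rceil$, adding dummy variables if necessary. Number the assignments of each block by $[N]$, where $N=2^{\lceil\nu/m\rceil}$.

For each clause, form the group of all pairs $(i,v)$ such that assignment $v$ of block $i$ satisfies the clause. Add $\Gamma+1$ copies of each $\{i\}\times[N]$. A consistent solution exists if and only if the formula is satisfiable, and this can be read off from any optimal solution.

The instance has $n=O(N\nu^q)$ elements and is built in time $N\cdot\mathrm{poly}(\nu)$. An $O(n^{m-\varepsilon})$ algorithm would thus decide $q$-SAT in time $2^{(1-\varepsilon/m)\nu}\mathrm{poly}(\nu)$ for every $q$, contradicting SETH. ∎

By Remark 10, the exponent in Statement 2 is attained for min-ordering on representatives selection. We next let the number of objectives grow.

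**Theorem 15.** *Fix $\Gamma\ge1$ and let $k$ be part of the input. For each basic problem, (P-min) with $\mathcal U^c$ and nonnegative integer costs is strongly NP-hard, and it is W[2]-hard with parameter $k$.*

**Proof.** Hitting Set asks whether at most $k$ elements of $[N]$ meet each of the given nonempty sets $S_1,\dots,S_q\subseteq[N]$. It is NP-hard (Garey & Johnson, 1979) and W[2]-hard with parameter $k$ (Downey & Fellows, 1999). We may assume $k\le N$.

Take the groups $[k]\times S_\ell$ and $\Gamma+1$ copies of each $\{i\}\times[N]$. A consistent solution exists if and only if there is a hitting set of size at most $k$. Use the construction of Lemma 13 with $T=\Delta_k$ and $d_i(v)=v$. Multiply all data by $L$, and add $\Gamma N$ to every nominal cost. The data are now integers between $0$ and $LN$. The optimal value equals $L\Gamma N$ if and only if the hitting set exists. ∎

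### 4.2. The leading constant for min-ordering

Theorem 14 determines the number of calls up to a constant factor. For (P-min), the leading constant in Theorem 8 is optimal as well.

**Theorem 16.** *Fix $k\ge2$ and $\Gamma=\binom k2+1$. Every oracle algorithm for (P-min) with $\mathcal U^c$ needs at least $(1-o(1))n^k$ calls.*

**Proof.** Let $p_1<\dots<p_N$ be the first $N$ primes, and put $d_j=4kp_Np_j$. There are $N$ *main elements*. Element $j$ has nominal cost zero and deviation $d_j$ in every objective.

Let $A$ be the set of vectors $v\in[N]^k$ with distinct entries. For $v\in A$, put $S(v)=\{v_1,\dots,v_k\}$ and
$$\beta^v_{ij}=\begin{cases}1&\text{if }j\in S(v)\text{ and }j>v_i,\\ 1/k&\text{if }j=v_i,\\0&\text{otherwise.}\end{cases}$$
These entries sum to $\binom k2+1=\Gamma$. Define
$$y^v_i=\sum_j\beta^v_{ij}d_j,\qquad \pi^v=\Big(\sum_i1/d_{v_i}\Big)^{-1},\qquad\tau^v_i=\pi^v/d_{v_i}.$$
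The $y_i^v$ are integers between $0$ and $kd_N$, and $\tau^v\in\Delta_k$. All further elements will have zero deviations.

*Claim.* Let the main elements of $x$ be exactly $S(v)$. Let the nominal cost vector of $x$ be $-y^v+f$ with $\|f\|_\infty\le2p_N$. Then $\alpha(x)=\tau^v\cdot f$.

For $j\in S(v)$, the sign of $\tau^v_id_j-\pi^v$ is the sign of $j-v_i$. Hence $(\tau^v_id_j-\pi^v)^+=\beta^v_{ij}(\tau_i^vd_j-\pi^v)$. These terms sum to $\tau^v\cdot y^v-\Gamma\pi^v$. So $\Phi(x,\tau^v,\pi^v)=\tau^v\cdot f$, and Lemma 7 gives $\alpha(x)\le\tau^v\cdot f$.

For the reverse inequality, add $(\tau^v\cdot f-f_i)/d_{v_i}$ to $\beta^v_{i,v_i}$ for each $i$. These changes sum to zero. Each has absolute value at most $4p_N/d_{v_i}\le1/k$, so the entries stay in $[0,1]$. In the resulting scenario every objective equals $\tau^v\cdot f$. This proves the claim.

Let $t$ be the least integer with $2^t>kd_N$. Then $t=O(\log N)$. A *register* consists of $2kt$ elements with nominal cost vectors $\pm2^he_i$, where $i\in[k]$ and $0\le h<t$. Its total cost is zero. Every integer vector of maximum norm less than $2^t$ is the cost of one of its subsets.

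Give the vectors $v\in A$ distinct binary codes $\sigma(v)$ of length $B=\lceil k\log_2N\rceil$. Add a register $R_0$ and registers $R_{b,0},R_{b,1}$ for each $b\in[B]$. Then $n=N+O(\log^2N)$. Let $x^v$ consist of

- the main elements $S(v)$,
- a subset of $R_0$ with cost $-y^v$, and
- the complete registers $R_{b,\sigma_b(v)}$ for $b\in[B]$.

The solutions $x^v$ are distinct, and $\alpha(x^v)=0$ by the claim.

Now let $v\ne v'$. The vectors $(p_{v_i})_i$ and $(p_{v'_i})_i$ are distinct and positive, and each has coprime entries. So they are not proportional, and there are $i,i'$ with $p_{v'_i}/p_{v_i}>p_{v'_{i'}}/p_{v_{i'}}$. Put
$$f=(p_{v_i}+p_{v'_i})e_i-(p_{v_{i'}}+p_{v'_{i'}})e_{i'} .$$
Up to positive factors,

- $\tau^v\cdot f$ equals $p_{v'_i}/p_{v_i}-p_{v'_{i'}}/p_{v_{i'}}>0$, and
- $\tau^{v'}\cdot f$ equals $p_{v_i}/p_{v'_i}-p_{v_{i'}}/p_{v'_{i'}}<0$.

Choose $b$ with $\sigma_b(v)\ne\sigma_b(v')$ and a subset $Z\subseteq R_{b,\sigma_b(v)}$ with cost $-f$. Moving $Z$ from $x^v$ to $x^{v'}$ yields $\tilde x,\tilde x'\in\{0,1\}^n$ with $\tilde x+\tilde x'=x^v+x^{v'}$. By the claim,
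$$\alpha(\tilde x)=\tau^v\cdot f>0,\qquad\alpha(\tilde x')=-\tau^{v'}\cdot f>0.$$

Let $\mathcal X_0$ contain these vectors for all pairs $v\ne v'$, and let $H=\{x^v:v\in A\}$. Lemma 6 gives the lower bound $|H|=N(N-1)\cdots(N-k+1)$. For given $n$, we can take $N=n-O(\log^2n)$ and add unused elements. ∎

### 4.3. The remaining cases

The next theorem extends Theorem 29 of Schmidt et al. (2019) to every non-affine admissible function and every positive budget. The elements that belong to every solution are adapted from their proof. The use of Partition follows the classical hardness proofs for two scenarios (Kouvelis & Yu, 1997; Kasperski & Zieliński, 2015).

**Theorem 17.** *Fix an admissible function $s$ and a budget $\Gamma\ge1$. Assume that*

- *$s$ is not concave and $\mathcal U\in\{\mathcal U^c,\mathcal U^d\}$, or*
- *$s$ is concave but not affine and $\mathcal U=\mathcal U^d$.*

*Then (P-$s$) is NP-hard for each basic problem, even with nonnegative costs. Moreover, every oracle algorithm needs $2^{\Omega(n)}$ calls.*

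**Proof.** By Lemmas 4 and 5, it suffices to treat $s_0(y)=\max\{g\cdot y,g'\cdot y\}$ in the first case and $s_0(y)=\min\{g\cdot y,g'\cdot y\}$ in the second. Since $g\ne g'$ both lie in $\Delta_k$, there are $i,i'$ with $g_i>g'_i$ and $g_{i'}<g'_{i'}$. Put
$$\kappa=g_ig'_{i'}-g_{i'}g'_i,\qquad a=\frac{g_{i'}+g'_{i'}}\kappa,\qquad a'=\frac{g_i+g'_i}\kappa,\qquad f=ae_i-a'e_{i'}.$$
Then $\kappa,a,a'>0$, $g\cdot f=1$ and $g'\cdot f=-1$. Thus $s_0(tf)=|t|$ in the first case and $s_0(tf)=-|t|$ in the second.

Let positive integers $b_1,\dots,b_q$ form a Partition instance, and let $\eta=1/(2\sum_\ell b_\ell)$. Group $\ell$ has two elements, with nominal cost vectors $\pm\eta b_\ell f$ and zero deviations. These groups contribute $\sigma(x)f$ to the outcome, where
$$\sigma(x)=\eta\sum_\ell\pm b_\ell\in[-\tfrac12,\tfrac12].$$
In the first case we already have $\alpha_0(x)=|\sigma(x)|$.

In the second case, add $\Gamma$ groups with one element each. Each new element has deviation $a$ in objective $i$ and $a'$ in objective $i'$. One of them has nominal cost vector $-\frac12f-\Gamma a'e_{i'}$, and the others have nominal cost zero.

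By monotonicity, a worst case in $\mathcal U^d$ uses $l$ of these deviations in objective $i$ and $\Gamma-l$ in objective $i'$, for some $l\in\{0,\dots,\Gamma\}$. The outcome is then $(\sigma(x)-\frac12+l)f$. Hence
$$\alpha_0(x)=\max_{l\in\{0,\dots,\Gamma\}}-\big|\sigma(x)-\tfrac12+l\big|=|\sigma(x)|-\tfrac12 .$$
In both cases, minimizing $\alpha_0$ decides Partition.

For the oracle bound, let $q$ be even and all $b_\ell=1$. Let $H$ consist of the solutions with $\sigma(x)=0$, and let $\mathcal X_0$ consist of the others. Exchanging the elements of two members of $H$ in one group where they differ produces two members of $\mathcal X_0$. Lemma 6 gives the lower bound $\binom q{q/2}$, while $n\le2q+\Gamma$. ∎

For fixed $k\ge2$, min-ordering is thus easier with $\mathcal U^c$ than with $\mathcal U^d$. For fixed $\Gamma$ and unbounded $k$, the comparison is reversed. Theorem 15 gives strong NP-hardness for $\mathcal U^c$, whereas the following holds for $\mathcal U^d$.

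**Proposition 18.** *Fix $\Gamma$ and let $k$ be part of the input. For shortest paths and spanning trees with nonnegative integer costs and integer $r$ and $\lambda$, (P-min) with $\mathcal U^d$ is solvable in pseudo-polynomial time.*

**Proof.** For $i\in[k]$ and $l\in[\Gamma+1]$, let $m_{il}(x)$ be $z_i(x,\hat c)-r_i$ plus the sum of the $l-1$ largest $\delta_{ij}$ with $x_j=1$ (all of them if there are fewer). Theorem 27 of Schmidt et al. (2019) states that $\alpha(x)$ is the $(\Gamma+1)$-st smallest of these numbers. Therefore
$$\alpha(x)=\min_{|J|=\Gamma+1}\ \max_{(i,l)\in J}m_{il}(x),$$
where $J$ ranges over subsets of $[k]\times[\Gamma+1]$. By duality,
$$m_{il}(x)=\min_{\pi\in\{0,\delta_{i1},\dots,\delta_{in}\}}\Big((l-1)\pi-r_i+\sum_j\big(\hat c_{ij}+(\delta_{ij}-\pi)^+\big)x_j\Big).$$
Enumerate $J$ and one value of $\pi$ for each member of $J$. This leaves at most $(k(\Gamma+1)(n+1))^{\Gamma+1}$ min–max problems with $\Gamma+1$ scenarios. After a common shift, their constant terms can be placed on an additional edge that every solution must use. Min–max shortest path and spanning tree problems with a fixed number of scenarios are pseudo-polynomially solvable (Aissi, Bazgan, & Vanderpooten, 2009). ∎

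### 4.4. The classification

**Theorem 19.** *Fix an admissible function $s$ of rank $m$, a budget $\Gamma\ge1$, and the type $\mathcal U^c$ or $\mathcal U^d$ of the uncertainty set.*

1. *If $s$ is affine, or if $s$ is concave and $\mathcal U=\mathcal U^c$, then $\Theta(n^m)$ oracle calls are necessary and sufficient. For the basic problems with nonnegative costs, (P-$s$) is then polynomially solvable.*
2. *In every other case, $2^{\Omega(n)}$ calls are necessary, and (P-$s$) is NP-hard for each basic problem.*

*In particular, consider an ordered median with non-constant weights $\omega$. If $\omega_1\ge\dots\ge\omega_k$ and $\mathcal U=\mathcal U^c$, it needs $\Theta(n^k)$ calls. Otherwise Statement 2 applies.*

**Proof.** For $\mathcal U^c$, Statement 1 follows from Theorems 8 and 14. If $s$ is affine, the inner maximization is linear in $\beta$, and the polytope of feasible $\beta$ has integral vertices. So $\mathcal U^d$ and $\mathcal U^c$ give the same function $\alpha$. Statement 2 is Theorem 17. The last assertion follows from Example 3. ∎

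## 5. Conclusion

With continuously bounded uncertainty and a fixed number $k$ of objectives, the min-ordering problem reduces to $(1+o(1))n^k$ deterministic problems. For $k\ge2$, no oracle algorithm improves this bound for all budgets. With an unbounded number of objectives, the problem is strongly NP-hard. This answers the open question of Schmidt et al. (2019). Among admissible scalarizing functions, tractability is decided by concavity for $\mathcal U^c$ and by affinity for $\mathcal U^d$. For example, scalarizing by the $l$-th smallest objective is NP-hard for the basic problems for every $l\ge2$ and both sets.

Two quantitative questions remain. Under SETH, the optimal running-time exponent of min-ordering with $\mathcal U^c$ and fixed $k\ge2$ is $k$ for representatives selection. For shortest paths and spanning trees, our results only place it between $k$ and $k+1$. Also, Theorem 16 determines the leading constant for one budget, and the constant may be smaller for smaller budgets.

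## References

Aissi, H., Bazgan, C., & Vanderpooten, D. (2009). Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research, 197*(2), 427–438.

Bertsimas, D., & Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming, 98*, 49–71.

Bokrantz, R., & Fredriksson, A. (2017). Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization. *European Journal of Operational Research, 262*(2), 682–692.

Chassein, A., Goerigk, M., Kurtz, J., & Poss, M. (2019). Faster algorithms for min-max-min robustness for combinatorial problems with budgeted uncertainty. *European Journal of Operational Research, 279*(2), 308–319.

Downey, R. G., & Fellows, M. R. (1999). *Parameterized complexity*. Springer.

Ehrgott, M., Ide, J., & Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research, 239*(1), 17–31.

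Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. Freeman.

Goerigk, M., & Lendl, S. (2021). Robust combinatorial optimization with locally budgeted uncertainty. *Open Journal of Mathematical Optimization, 2*. arXiv:2008.12076.

Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters, 33*(4), 169–174.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences, 62*(2), 367–375.

Kaibel, V., & Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming, 154*, 407–425.

Kasperski, A., & Zieliński, P. (2015). Combinatorial optimization problems with uncertain costs and the OWA criterion. *Theoretical Computer Science, 565*, 102–112.

Kouvelis, P., & Yu, G. (1997). *Robust discrete optimization and its applications*. Kluwer.

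Lee, J., Onn, S., & Weismantel, R. (2009). Approximate nonlinear optimization over weighted independence systems. *SIAM Journal on Discrete Mathematics, 23*(4), 1667–1681.

Pătraşcu, M., & Williams, R. (2010). On the possibility of faster SAT algorithms. In *Proceedings of SODA 2010* (pp. 1065–1075).

Poss, M. (2018). Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization, 27*, 88–102.

Schmidt, M., Schöbel, A., & Thom, L. (2019). Min-ordering and max-ordering scalarization methods for multi-objective robust optimization. *European Journal of Operational Research, 275*(2), 446–459.

Tan, X., & Gao, C. (2026). Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty. arXiv:2612.32152.
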